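# Local Differential Privacy Sees Only Trees in Constant-Degree Signed Block Models and Cannot Test Their Balance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Balanced and unbalanced triangles are counted because they are evidence about structural balance, that is, about whether a signed network splits into two opposing factions. We ask whether this question can be answered at all without a trusted curator. We allow any number of rounds and let both endpoints report on an edge. The messages of each of the $n$ nodes must satisfy $(\epsilon,\delta)$-signed edge local differential privacy, with $\epsilon$ fixed and $\delta\le n^{-1/2}$. We prove that two fixed signed block models of constant average degree can be distinguished if and only if some signed tree has different densities in them. We also prove that every signed random graph with independent entries and edge probabilities at most $(\log n)^{1/3-\zeta}/n$, for fixed $\zeta>0$, is indistinguishable from a perfectly balanced one. Hence the frustration index, which a trusted curator can release with error $O(1/\epsilon)$, has worst-case local error close to a quarter of the number of edges at large constant average degree. A degree restriction is necessary: on Erdős–Rényi graphs, a local protocol tells balanced signs from random signs at degree $O(\sqrt{\log n})$. For pure protocols accounted by sequential composition, the threshold for this test is $(\log n)^{1\pm o(1)}$.**

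## I. Introduction

Signed graphs record which relationships in a network are friendly and which are hostile. The central hypothesis about them is structural balance. A signed graph is balanced if every cycle has an even number of negative edges. By Harary's theorem [2], this holds exactly when the nodes split into two factions, with positive edges inside the factions and negative edges between them. Empirical studies usually assess balance through its smallest witnesses, the triangles [3].

Hostile relationships are sensitive, so such studies call for differential privacy (DP) [4]. Li, Li and Jin [1] release balanced and unbalanced triangle counts in the centralized model and in the local model [5], where nodes randomize their own reports. Their local protocol, following [6], gains accuracy from a second round, and they propose larger signed patterns as the next target. For unsigned graphs of bounded degree, additional rounds give near-optimal counts of every fixed pattern [8]. One might therefore hope that enough interaction leads from triangles to balance itself.

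We show that on sparse graphs it does not, and we determine what interaction can reveal in sparse block models. A proof must overcome three obstacles. (i) Shared edges: two nodes know each edge, so their inputs are dependent. (ii) Adaptivity: a node may spread its budget over arbitrarily many messages, each chosen in response to all earlier ones. (iii) Precision: a transcript can carry $\Omega(n)$ bits about the graph, yet we must compare two transcript distributions to within $o(1)$ in total variation.

Our approach expands the difference between two input distributions exactly, as a sum over walks. After conditioning on the entire input, each walk contributes a product of martingales, one for each of its nodes. Such a product averages out unless its nodes speak in an essentially monotone order, and privacy makes long monotone chains rare.

Our contributions are as follows. They concern per-node privacy (Definition 2) with fixed $\epsilon>0$ and $\delta\le n^{-1/2}$, and $\zeta>0$ is any small constant.

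- **A general lower bound.** Hidden node types cannot be detected in any number of rounds if their effect on a pair averages to zero over either endpoint and has size at most $(\log n)^{1/3-\zeta}/n$ (Theorem 1).
- **Balance cannot be tested.** Every independent-entry signed graph with edge probabilities in this range has an indistinguishable, perfectly balanced twin. At large constant average degree, guessing a quarter of the edge count is an almost optimal local estimate of the frustration index (Theorem 2).
- **An exact characterization.** Two fixed constant-degree signed block models are locally distinguishable if and only if their signed tree densities differ (Theorem 3).
- **Thresholds.** For testing balanced against random signs on Erdős–Rényi graphs, the degree threshold lies between $(\log n)^{1/3-o(1)}$ and $O(\sqrt{\log n})$. It is $(\log n)^{1\pm o(1)}$ for pure protocols accounted by sequential composition (Theorems 2 and 4).

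**Roadmap.** Section II defines the model and gives the basic tools. Section III proves the general lower bound, and Section IV derives the remaining results. Section V discusses related work, and Section VI concludes.

## II. Preliminaries

### A. Problem Statement

A signed graph on $[n]$ is a symmetric matrix $A$ with zero diagonal and entries in $\mathcal X=\{0,+1,-1\}$. Node $v$ holds its row $a_v$. The *frustration index* $\mathrm{fr}(A)$ is the minimum, over $s\in\{\pm1\}^n$, of the number of edges with $A_{ij}=-s_is_j$. It vanishes exactly on balanced graphs. Changing one pair changes it by at most one, so the centralized Laplace mechanism has error $O(1/\epsilon)$, computation aside.

**Definition 1** (Null and planted models). *In a null model $P$, the entries $A_e$ are independent over pairs $e$, with arbitrary laws $P_e$. A planted model over $P$ draws independent hidden types $t_1,\dots,t_n$ from finite sets. Given the types, the entries are independent, and*
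$$\Pr[A_e=x]=P_e(x)+W_e(x)/n,$$
*where $W_e(x)$ depends on the types of the endpoints of $e$. We require that $W_e(x)$ average to zero over the type of either endpoint when the other is fixed. The model has strength $D\ge2$ if $\sum_x|W_e(x)|\le D$ always.*

Note that $\sum_xW_e(x)=0$. Our problem is whether a private protocol can tell the two models apart.

Throughout, $\epsilon>0$ and $\zeta\in(0,1/3)$ are fixed, $\delta\le n^{-1/2}$, and $n$ is large. The letter $C$ denotes constants that depend only on $\epsilon$ and $\zeta$. A probability is *negligible* if it is $\exp(-n^{\Omega(1)})$.

### B. Interactive Local Differential Privacy for Signed Graphs

In each round, the curator posts a message, and then all nodes simultaneously post possibly empty messages. Parties have independent coins and may keep private state. The message sets and the number of rounds are finite, but may depend arbitrarily on $n$. Real-valued reports in our own protocols are understood to be finely rounded and truncated.

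**Definition 2** (Private protocol). *A protocol is $(\epsilon,\delta)$-private if, for every node, every two rows $a,a'$ differing in one entry, every adaptive way of supplying the other parties' messages, and every set $S$ of transcripts,*
$$\Pr_{a'}[S]\le e^\epsilon\Pr_a[S]+\delta .$$
*It is budgeted if every message comes from a pure edge-private randomizer that uses fresh coins and is determined by the public history, and the parameters of each node's randomizers always sum to at most $\epsilon$. In that case we take $\delta=0$.*

Definition 2 covers every protocol whose privacy follows from composition at each node. This is how [1] argues, and its experiments use $\delta=1/(10n)$. We do not treat the formally weaker notion that constrains only the transcript of an honest execution [7].

The *advantage* of a protocol on two input distributions is the total variation distance between the resulting transcript laws.

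### C. Likelihood Ratios and Concentration

A *strategy* $q$ assigns to a transcript prefix $\tau$ the probability that a party sends its messages in $\tau$, given the other messages in $\tau$. Thus $q$ equals $1$ at the empty prefix, is unchanged by other parties' messages, and splits additively over the party's own messages. On input $A$, the transcript has law
$$q_0(\tau)\prod_vq_v(\tau\mid a_v),$$
where $q_0$ belongs to the curator.

The next lemma is a form of the decomposition of Lyu [9] and Vadhan and Zhang [10].

**Lemma 1.** *Suppose two strategies of a node satisfy $\Pr_{q'}[S]\le e^{\epsilon'}\Pr_q[S]+\delta'$ in every environment, where $\delta'\le1/2$. Then $q'=(1-\delta')q^{\rm good}+\delta'q^{\rm bad}$ for strategies with $q^{\rm good}\le2e^{\epsilon'}q$.*

*Proof.* List the node's message before those of the other nodes in each round. Put $V=\min(q',e^{\epsilon'}q)$ on complete transcripts. Extend $V$ backwards by summing over the node's moves and minimizing over the environment's moves. Applying the hypothesis to the minimizing environment gives $V(\emptyset)\ge1-\delta'$.

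Now send mass $1-\delta'$ forwards. Copy it at the environment's moves, and split it in proportion to $V$ at the node's moves. The mass never exceeds $V$, and it equals $(1-\delta')q^{\rm good}$ for a strategy $q^{\rm good}$. The remainder of $q'$ is nonnegative and obeys the same additivity rules, so it is $\delta'$ times a strategy. □

By group privacy, the hypothesis holds for rows at distance $h$ with parameters $h\epsilon$ and $he^{h\epsilon}\delta$, provided the latter is at most $1/2$.

Reveal the messages one at a time, in any fixed order within a round. A *$v$-martingale* is a martingale that changes only when node $v$ speaks. Suppose $v$ runs $q$. Whatever strategies the others use, the likelihood ratio
$$R(t)=q^{\rm good}(\tau_t)/q(\tau_t)$$
is a $v$-martingale with $R(0)=1$. Switching several nodes to good parts multiplies the transcript law by the product of their final ratios.

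**Lemma 2.** *Let $Y=\sum_zc_z\prod_{v\in S_z}m_{z,v}$, where each $m_{z,v}$ is a $v$-martingale in $[-1,1]$. Suppose that $|S_z|\le b$, that $\sum_z|c_z|\le1$, and that $\sum_{z:v\in S_z}|c_z|\le\mu\le1$ for every $v$. Then $\mathbb E(Y_{\rm end}-Y_0)^2\le b\mu$, and for integers $h\ge1$,*
$$\Pr\big[|Y_{\rm end}-Y_0|\ge4h\sqrt{b\mu}\big]\le4^{-h}.$$
*The same holds conditionally from any stopping time at which the coefficients are known.*

*Proof.* Each product is a martingale because at most one factor changes per step. Products with disjoint node sets have orthogonal increments, and all other covariances are at most $1$ in absolute value. Hence the remaining variance of $Y$ is at most $b\mu$ from any stopping time.

By Kolmogorov's inequality, a further displacement of $2\sqrt{b\mu}$ always has conditional probability at most $1/4$. The overshoot is at most one jump, which is at most $2\mu\le2\sqrt{b\mu}$. The stated deviation requires $h$ such displacements in succession. □

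We also use a case of Finner's inequality [11]. If $u_1,\dots,u_\ell$ are independent and each occurs in at most three of the functions $g_j$, then
$$\mathbb E\prod_j|g_j|\le\prod_j\big(\mathbb E|g_j|^3\big)^{1/3}.\tag{1}$$

## III. The Indistinguishability Theorem

Fix a planted model of strength $D$ and an $(\epsilon,\delta)$-private protocol. We treat three alternative conditions together.

- **(C1)** $D\le(\log n)^{1/3-\zeta}$.
- **(C2)** $D\le(\log n)^{1-\zeta}$, and the protocol is budgeted.
- **(C3)** The protocol has $r$ rounds, and $r\log(rD)\le10^{-5}\log n$.

We first compare the null model with a slightly diluted planted model, for which an exact expansion is available. We remove the dilution at the end.

### A. Expansion into Walks

Let $M=n^{1/4}$ and $\alpha=M/n$. Give each node an independent weight $\lambda_i$, equal to $1$ with probability $1-\alpha$ and uniform on $[0,1)$ otherwise. Let $U^*=\{i:\lambda_i<1\}$. For $\theta\in[0,1]$, draw the entry of $e=\{i,j\}$ from
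$$P_e+\theta\lambda_i\lambda_jW_e/n .$$
This is the null model at $\theta=0$. At $\theta=1$ we call it the *diluted model*.

Fix a set of transcripts. Let $f(A)$ be its probability on input $A$, and put $\Phi(\theta)=\mathbb E_\theta f(A)$. For a function $g$ of the graph, define
$$\nabla_eg(A)=\sum_xW_e(x)\,g(A^{e\to x}),$$
where $A^{e\to x}$ has entry $e$ overwritten by $x$. These operators commute, and $\nabla_e\nabla_e=0$.

Put $\kappa(z)=\alpha^{-1}\mathbb E[\lambda_1\mathbf 1\{\lambda_1>z\}]$. Then $0\le\alpha\kappa\le1$ and $\kappa(1)=0$. For a walk $\mathbf v=(v_0,\dots,v_k)$ in the complete graph, with pairs $e_j=\{v_{j-1},v_j\}$, define
$$I(\mathbf v)=\mathbb E_\theta\Big[\lambda_{v_0}\lambda_{v_k}\prod_{0<j<k}\kappa(\lambda_{v_j})\cdot\nabla_{e_1}\cdots\nabla_{e_k}f(A)\Big].$$

**Lemma 3.** *We have $\Phi'(\theta)=\frac1{2n}\sum_{v_0\ne v_1}I(v_0,v_1)$. If $k\ge1$ and $v_0,\dots,v_k$ are distinct, then*
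$$I(\mathbf v)=\frac\theta n\sum_{u\notin\{v_{k-1},v_k\}}I(\mathbf v,u).$$

*Proof.* Given the weights and types, differentiating the law of entry $e$ with respect to the scalar $\theta\lambda_i\lambda_j$ inserts the operator $\nabla_e/n$. This proves the first identity.

For the second, write $I(\mathbf v)=\mathbb E[\lambda_{v_k}h(\lambda_{v_k})]$, where the polynomial $h$ is obtained by averaging over everything except $\lambda_{v_k}$. If $\lambda_{v_k}=0$, the law of $A$ does not involve the type of $v_k$. That type then enters only through $W_{e_k}$, which averages to zero. Thus $h(0)=0$, and
$$\mathbb E[\lambda h(\lambda)]=\int_0^1h'(z)\,\mathbb E[\lambda\mathbf 1\{\lambda>z\}]\,dz=\mathbb E[\kappa(\lambda)h'(\lambda)].$$
Differentiating $h$ inserts $\frac\theta n\sum_{u\ne v_k}\lambda_u\nabla_{\{v_k,u\}}$. The term $u=v_{k-1}$ vanishes because it repeats $\nabla_{e_k}$. □

This integration by parts is of the kind used in Stein's method [12]. The purpose of the dilution is to make it exact.

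Apply Lemma 3 repeatedly, stopping when a walk revisits a node or reaches length $L$. At most $L^2$ *shapes* remain:

- the open path with $k=L$;
- the *lassos* with $k\le L$, in which $v_0,\dots,v_{k-1}$ are distinct and $v_k=v_j$ for a specified *junction* $j\le k-3$.

Therefore
$$|\Phi'(\theta)|\le\sum_{\rm shapes}\mathbb E_\theta|X|,\qquad X=\frac1{nM^{k-1}}\sum_{\mathbf v}c(\mathbf v)\sum_{\mathbf x\in\mathcal X^k}\prod_{j=1}^kW_{e_j}(x_j)\,f(A^{\mathbf v,\mathbf x}).\tag{2}$$
Here $\mathbf v$ ranges over walks of the given shape, and $A^{\mathbf v,\mathbf x}$ has each $e_j$ overwritten by $x_j$. The weight $c(\mathbf v)$ is a product of one factor in $[0,1]$ for each position. It vanishes unless $v_1,\dots,v_{k-1}\in U^*$.

We bound $X$ with the weights, types and graph $A$ all fixed. Each row of $A^{\mathbf v,\mathbf x}$ is within distance three of the true row. For each node and each such row, fix a decomposition from Lemma 1 with $\delta'=3e^{3\epsilon}\delta$. The resulting likelihood ratios lie in $[0,B]$, where $B=2e^{3\epsilon}$.

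### B. Decay Along a Path

Write $R_v[i,x;j,y]$ for the likelihood ratio of node $v$ when its entries $i$ and $j$ are overwritten by $x$ and $y$. Unless a time is specified, it is evaluated at the end of the protocol.

**Lemma 4.** *Let $5\le\ell\le\log n$. Let $U$ be a set of $N=\Theta(M)$ nodes that run their true strategies, while the other nodes run arbitrary strategies. Fix functions $\omega_j(u,u';x)\in[-1,1]$ with $\sum_x\omega_j(u,u';x)=0$. Except with negligible probability, every function $\psi(u_1,u_2,x_1,u_{\ell-1},u_\ell,x_{\ell-1})\in[-1,1]$ satisfies*
$$\Big|N^{-\ell}\sum_{\mathbf u,\mathbf x}\psi\prod_{j=1}^{\ell-1}\omega_j(u_j,u_{j+1};x_j)\prod_{j=2}^{\ell-1}R_{u_j}[u_{j-1},x_{j-1};u_{j+1},x_j]\Big|\le\eta,\tag{3}$$
*where the sum is over distinct $u_1,\dots,u_\ell\in U$ and $\mathbf x\in\mathcal X^{\ell-1}$, and*
$$\eta=C^\ell\big(\xi+\ell^\ell n^{-1/9}\big).$$
*One may take $\xi=\ell^{-\ell/3}$ in general, $\xi=\ell^{-\ell}$ for budgeted protocols, and $\xi=0$ for $r$-round protocols with $\ell\ge2r+5$.*

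*Proof.* Let $m(t)$ be the vector with coordinates $(R_v[i,x;j,y](t)-1)/B$, indexed by distinct $v,i,j\in U$ and $x,y\in\mathcal X$. Each coordinate starts at $0$ and stays in an interval of length $1$.

We will choose stopping times $0=\sigma_0\le\dots\le\sigma_\ell$ such that $\sigma_\ell$ is the end of the protocol, except with negligible probability. They divide the execution into *windows*. Put $\Delta_w=m(\sigma_w)-m(\sigma_{w-1})$ for $w\ge1$, and $\Delta_0=1/B$. Then $R=B\sum_{w=0}^\ell\Delta_w$.

Expanding the ratios bounds the left side of (3) by $B^\ell\sum_{\mathbf w}|\Gamma_{\mathbf w}|$. Here $\mathbf w=(w_2,\dots,w_{\ell-1})$, and $\Gamma_{\mathbf w}$ is the same normalized sum with $\Delta_{w_j}$ in place of the $j$-th ratio. If $w_j=w_{j+1}=0$, then $x_j$ occurs only in $\omega_j$, so $\Gamma_{\mathbf w}=0$.

*Peaks.* A peak is an interval $[j_1,j_2]\subseteq[3,\ell-2]$ on which $\mathbf w$ has a constant value $w$ that exceeds both $w_{j_1-1}$ and $w_{j_2+1}$. Suppose $\mathbf w$ has a peak. Fix $\mathbf x$ and all labels $u_j$ outside it.

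The labels in the peak occur only in the $\omega$ factors, in the peak's own increments, and in the two adjacent increments. The adjacent increments are known at time $\sigma_{w-1}$. From that time on, the normalized sum over the peak's labels has the form in Lemma 2, with initial value $0$, $b\le\ell$ and $\mu\le\ell/N$. Taking $h=\lceil n^{1/100}\rceil$ bounds it by $4h\ell/\sqrt N\le n^{-1/9}$.

There are only $\exp(O(\log^2n))$ choices of $\mathbf w$, $\mathbf x$ and outside labels, so these bounds hold simultaneously except with negligible probability. This event does not involve $\psi$. Sequences with a peak therefore contribute at most $C^\ell\ell^\ell n^{-1/9}$.

*Valleys.* A sequence without a peak is non-increasing and then non-decreasing. There are at most $\binom{2\ell+1}{\ell}^2\le16^\ell$ such sequences. Their zeros are consecutive, so a nonzero term has at least $\ell-3$ indices with $w_j\ge1$. It remains to choose windows that make these terms small.

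*General protocols.* Use the inner product that averages over the coordinates of $m$. Let $\sigma_w$ be the first time after $\sigma_{w-1}$ at which $\|m(t)-m(\sigma_{w-1})\|^2\ge2/\ell$, or the end if there is no such time. One message changes at most a $1/N$ fraction of the coordinates, so $\|\Delta_w\|^2\le3/\ell$.

If $\sigma_\ell$ precedes the end, then
$$1\ge\|m(\sigma_\ell)\|^2\ge2+2\sum_{w=1}^\ell\langle m(\sigma_{w-1}),\Delta_w\rangle .$$
Some inner product is then at most $-1/(2\ell)$. By Lemma 2, applied from $\sigma_{w-1}$ with $b=1$ and $\mu=1/N$, this has negligible probability.

For fixed $\mathbf x$, each increment with $w_j\ge1$ is a function $g_j(u_{j-1},u_j,u_{j+1})$, which we extend by zero to repeated labels. Under uniform independent labels, $\mathbb E|g_j|^3\le\mathbb Eg_j^2\le27/\ell$. Each label occurs in at most three of these functions. By (1), a valley satisfies
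$$|\Gamma_{\mathbf w}|\le3^\ell(27/\ell)^{(\ell-3)/3}\le C^\ell\ell^{-\ell/3}.$$

*Budgeted protocols.* For $w<\ell$, let $\sigma_w$ be the first time that the total budget spent by $U$ reaches $w\epsilon N/\ell$, or the end if it never does. Let $\sigma_\ell$ be the end. If $v$ spends $\beta_w(v)$ in window $w$, its log-ratios move by at most $2\beta_w(v)$. Its coordinates of $\Delta_w$ are therefore at most $2\beta_w(v)$ in absolute value. The average of $\beta_w$ over $U$ is at most $2\epsilon/\ell$. Each bound involves a different single label, so a valley satisfies
$$|\Gamma_{\mathbf w}|\le3^\ell(4\epsilon/\ell)^{\ell-3}\le C^\ell\ell^{-\ell}.$$

*Bounded rounds.* Let the windows be the rounds, so only values $w_j\le r$ matter. A sequence with no interior index satisfying $w_j\ge\max(w_{j-1},w_{j+1})$ consists of a strictly decreasing part followed by a strictly increasing part. Its length is then at most $2r+2<\ell-2$. Hence such an index $j$ exists.

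If $w_j=0$, the term vanishes. Otherwise, fix $\mathbf x$ and every label except $u_j$. Reveal the messages of $u_{j-1}$ and $u_{j+1}$ first among the nodes in round $w_j$. Both adjacent increments are then known, and the peak argument applies to the sum over $u_j$. Every term is thus covered by the peak bound. □

### C. Summing the Walks

**Lemma 5.** *Let $\ell$ and $\eta$ be as in Lemma 4. Suppose $M/2\le|U^*|\le2M$ and $k=O(\ell)$, and put $p=\max\{0,\lfloor(k-1)/(\ell+2)\rfloor-1\}$. A lasso with $k$ pairs satisfies*
$$|X|\le(CD)^k\min\{n^{-1/8},\eta^p\},$$
*and an open path with $k$ pairs satisfies $|X|\le n(CD)^k\eta^p$.*

*Proof.* For the first bound, replace the strategy of every lasso node by its good part. This changes each value of $f$ by at most $k\delta'$. The resulting expression is the expectation, on the true input, of a transcript indicator times a sum of products of likelihood ratios.

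That sum starts at $0$ because $\sum_xW_e(x)=0$. After division by $(2DB)^k$, it satisfies Lemma 2 with $b=k$ and $\mu=k/M$. Hence
$$|X|\le(2DB)^k\big(k/\sqrt M+k\delta'\big)\le(CD)^kn^{-1/8}.$$

For the remaining bounds, choose $p$ disjoint segments of $\ell+2$ consecutive positions among $1,\dots,k-1$, none containing the junction. Call the middle $\ell$ positions of a segment its *core*, and the other two its *buffers*.

We separate the cores by color coding [13]. Color all nodes independently and uniformly from $\{0,\dots,p\}$. Keep a walk if core $h$ has color $h$ for every $h$, and all other positions have color $0$. Every walk of the shape survives with the same probability, which is at least $C^{-k}$ because $p=O(1)$. Except with negligible probability, each color class of $U^*$ has $\Theta(M)$ nodes. It therefore suffices to bound the sum over kept walks for one such coloring.

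Let each position use its bad part independently with probability $\delta'$, and condition on the set of bad positions. Call a segment *clean* if it contains none of them. Fix all labels outside the clean cores, and all values $x_j$ on pairs that are not internal to a clean core.

A bad position is neither in nor adjacent to a clean core, so its strategy is now fixed. Take as reference the execution in which the bad nodes use these strategies and everyone else uses the true ones. Relative to this execution, the good positions contribute the product of their likelihood ratios.

No factor involves two clean cores, and distinct cores draw their labels from disjoint sets. The sum over the clean cores therefore factorizes into sums of the form (3). In each of them, $\omega_j$ absorbs $W_e/D$ and a factor of $c(\mathbf v)$. After normalization, $\psi$ absorbs the remaining boundary factors, including the ratios of the two buffers and of the two end nodes of the core. By Lemma 4, each clean segment gains a factor $\eta$, except with negligible probability.

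Summing over the fixed labels and values gives $(CD)^k\eta^{\#\text{clean}}$ for a lasso. An open path has one more free endpoint, which costs a factor $n$. Finally, the segments are independently unclean, each with probability at most $(\ell+2)\delta'\le\eta$. Thus $\mathbb E\,\eta^{\#\text{clean}}\le(2\eta)^p$. The negligible events are absorbed because $\eta^p\ge n^{-O(1)}$. □

**Proposition 1.** *Under any of (C1)–(C3), the advantage on the null and diluted models is $n^{-\Omega(1)}$.*

*Proof.* Put $\gamma=\zeta/100$, taking $\zeta=1/4$ in case (C3). Under (C1) or (C2), choose $\ell=\lfloor\gamma\log n/\log\log n\rfloor$. Then $\ell^\ell=n^{\gamma+o(1)}$ and $D^\ell\xi\le n^{-\gamma\zeta+o(1)}$. Under (C3), choose $\ell=2r+5$. Then $\xi=0$ and $(D\ell)^{\ell+2}\le(7rD)^{9r}\le n^\gamma$.

In all cases $\ell=o(\log n)$, so $C^\ell=n^{o(1)}$, and
$$D^{\ell+2}\le n^{\gamma+o(1)},\qquad D^{\ell+2}\eta\le n^{-\gamma\zeta+o(1)}.$$
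Choose $L=O(\ell)$ so that the open path has $p=\lceil2/(\gamma\zeta)\rceil$. Since $k\le(p+2)(\ell+2)$, Lemma 5 gives the following bounds.

- The open path has $|X|\le n^{1+2\gamma-2+o(1)}$.
- A lasso with $p\ge3/\zeta$ has $|X|\le n^{2\gamma-\gamma\zeta p+o(1)}\le n^{-\gamma+o(1)}$.
- A lasso with $p<3/\zeta$ has $|X|\le n^{\gamma(3/\zeta+2)-1/8+o(1)}\le n^{-\gamma}$.

The condition on $|U^*|$ fails with negligible probability, and $|X|\le\exp(O(\log^2n))$ always. By (2), $|\Phi'(\theta)|\le n^{-\gamma+o(1)}$, uniformly in $\theta$ and in the set of transcripts. Integrate over $\theta$. □

### D. Removing the Dilution

**Lemma 6.** *The advantage on the planted and diluted models is at most $e^{CD}n^{-1/4}$.*

*Proof.* Given the types, couple a planted graph and a null graph maximally and independently on each pair. The graph $H$ of disagreements has independent edges, each of probability at most $D/n$. Write $h_v$ for the degree of $v$ in $H$.

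Start from the planted graph and visit the nodes of $U^*$ in random order. At node $v$, switch each incident pair to its null value independently with probability $1-\lambda_v$. The result has the diluted law. Except with negligible probability there are at most $2M$ steps. We condition on their number.

Consider one step, given both graphs and the earlier steps. The next node $v$ is uniform among at least $n/2$ nodes. Its row changes in at most $h_v$ entries, and the row of each $H$-neighbor changes in at most one. Apply Lemma 1 to these nodes and keep the good parts. At a cost of $C^{h_v}\delta$ in total variation, the new transcript law has density at most $C^{h_v}$ with respect to the old one. This density is a product of martingales of $v$ and its $H$-neighbors. If $h_v=0$ or $C^{h_v}\delta\ge1$, use density $1$ instead.

These densities have mean $1$. Two of them are uncorrelated when their nodes are at distance greater than two in $H$. Their mixture over the choices of this step therefore has variance at most
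$$\frac4{n^2}\sum_{\mathrm{dist}_H(v,v')\le2}C^{h_v+h_{v'}}\le\frac4{n^2}\sum_vC^{2h_v}\,|\{v':\mathrm{dist}_H(v,v')\le2\}|.$$
Given the types and the pairs at $v$, the last set has expected size at most $1+h_v(1+D)$. Also $\mathbb Ez^{h_v}\le e^{(z-1)D}$ for $z\ge1$. The expected variance is thus at most $e^{CD}/n$.

Each step costs at most $e^{CD}(n^{-1/2}+\delta)$ in total variation. Summing over at most $2M$ steps proves the lemma. □

**Theorem 1.** *Fix $\epsilon>0$ and $\zeta\in(0,1/3)$, and let $\delta\le n^{-1/2}$. Consider any planted model of strength $D\le(\log n)^{1-\zeta}$ and any $(\epsilon,\delta)$-private protocol. If one of (C1)–(C3) holds, the advantage on the planted model and its null model is $n^{-\Omega(1)}$. The bound is uniform over models and protocols.*

*Proof.* Combine Proposition 1 with Lemma 6, where $e^{CD}=n^{o(1)}$. □

## IV. Testing Signed Graphs in the Local Model

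### A. Structural Balance

Let $P$ be a null model with $\Pr[A_e\ne0]\le d/n$ for every pair, where $1\le d\le n/2$. Its *balanced twin* draws $s\in\{\pm1\}^n$ uniformly and then draws independent entries with
$$\Pr[A_{ij}=x]=P_{ij}(x)(1+xs_is_j),\qquad x=\pm1 .$$
Every edge of the twin has sign $s_is_j$, so the twin is always balanced.

The *random-sign model* has $P_e(\pm1)=d/(2n)$. Its twin is the Erdős–Rényi graph $G(n,d/n)$ with signs $s_is_j$.

**Theorem 2.** *Fix $\epsilon>0$ and let $\delta\le n^{-1/2}$. Suppose an $(\epsilon,\delta)$-private protocol satisfies one of (C1)–(C3) with $D=2d$.*

1. *If $2d\le(\log n)^{1-\zeta}$, its advantage on $P$ and the balanced twin of $P$ is $n^{-\Omega(1)}$.*
2. *If $d>16$ and $m=dn/2$, it cannot estimate $\mathrm{fr}(A)$ within $(1/4-1/\sqrt d)\,m$, with probability $2/3$, on every signed graph with $m\pm n^{2/3}$ edges.*

*Proof.* The twin is a planted model of strength $2d$, because its perturbation is proportional to $s_is_j$. The first claim follows from Theorem 1.

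For the second, compare the random-sign model with its diluted twin. Both have topology $G(n,d/n)$, and each of (C1)–(C3) forces $d\le n^{1/100}$. Both therefore have $m'=m\pm n^{2/3}$ edges with probability $1-o(1)$.

Under random signs, Hoeffding's inequality and a union bound over $s$ give
$$\mathrm{fr}(A)\ge m'/2-\sqrt{m'n}\ge(1/2-1.5/\sqrt d)\,m$$
with probability $1-o(1)$. In the diluted twin, only edges that meet $U^*$ can disagree with $s$, so $\mathrm{fr}(A)\le\sqrt n$ with probability $1-o(1)$. The stated accuracy would give advantage $1/3-o(1)$, contradicting Proposition 1. □

The frustration index never exceeds half the number of edges, so the constant answer $m/4$ has error at most $(1/4+o(1))m$ on these graphs. For large constant $d$, no private protocol does appreciably better. For a constant number $r$ of rounds, the same holds up to degree $n^{\Omega(1/r)}$.

### B. A Characterization for Block Models

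A *signed block model* consists of a finite type set $\mathcal T$, positive type probabilities $\pi$, and symmetric nonnegative rates $c_{+1},c_{-1}$ on $\mathcal T^2$. None of these depends on $n$. Types are drawn independently from $\pi$. Given the types, the entries are independent, with $\Pr[A_{ij}=x]=c_x(t_i,t_j)/n$ for $x=\pm1$.

The *density* of a finite signed tree $F$ is
$$\mathbb E\prod_{uu'\in E(F)}c_{\mathrm{sign}(uu')}(t_u,t_{u'}),$$
where the vertices of $F$ receive independent types from $\pi$.

**Theorem 3.** *Fix two signed block models and $\epsilon>0$.*

1. *If every signed tree has the same density in both, then every $(\epsilon,n^{-1/2})$-private protocol, with any number of rounds, has advantage $n^{-\Omega(1)}$.*
2. *Otherwise, a budgeted protocol with $O(1)$ rounds has advantage $1-o(1)$.*

*Proof.* For the first claim, we use the known link between tree densities and equitable partitions [14], [15]. Work on the disjoint union of the two type sets. Define
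$$(K_xh)(t)=\sum_{t'}\pi(t')c_x(t,t')h(t'),$$
where the sum is within the model containing $t$. For a rooted tree $F$, let $h_F(t)$ be its density conditioned on root type $t$.

Gluing trees at their roots multiplies these functions, and attaching a new root applies some $K_x$. Their span $\mathcal A$ is therefore an algebra that contains the constants and is preserved by both $K_x$. On a finite set, such an algebra consists of all functions that are constant on the classes of some partition.

By hypothesis, each function in $\mathcal A$ has the same mean in both models. Hence each class $Q$ has the same positive mass $\pi(Q)$ in both. Moreover, $K_x\mathbf 1_{Q'}$ is constant on $Q$. Write its value as $\pi(Q')\bar c_x(Q,Q')$. The symmetry of $c_x$ makes $\bar c_x$ symmetric.

Condition on the classes $Q_1,\dots,Q_n$ of the nodes, which have the same law in both models. Averaging $c_x(t_i,t_j)$ over either type within its class gives $\bar c_x(Q_i,Q_j)$. Both models are thus planted models of constant strength over the same null model, namely $P_{ij}(x)=\bar c_x(Q_i,Q_j)/n$ for $x=\pm1$. Apply Theorem 1 to each.

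For the second claim, take a rooted tree $F$ with $k$ vertices whose densities differ. Assign disjoint groups $V_u$ of $\lfloor n/k\rfloor$ nodes to its vertices. Set $y_i=1$ in the groups of the leaves, and proceed towards the root. For each child $u'$ of $u$, every node $i\in V_u$ posts
$$z_{i,u'}=\sum_{j\in V_{u'}}\mathbf 1\{A_{ij}=\mathrm{sign}(uu')\}\,y_j+\mathrm{Lap}(Y/\epsilon),$$
where $Y=1+\max_j|y_j|$ is computed from the values defined so far. Put $y_i=\prod_{u'}(kz_{i,u'})$. Each node speaks at most once, and its vector of sums has $\ell_1$-sensitivity at most $Y$. The protocol is therefore budgeted.

With probability $1-o(1)$, all degrees and all normalized Laplace variables are $O(\log n)$, so $Y$ stays polylogarithmic. Each step reads previously unused pairs. Given the types and earlier messages, the new values $y_i$ are independent, with polylogarithmic variance and mean
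$$\prod_{u'}\frac kn\sum_{j\in V_{u'}}c_{\mathrm{sign}(uu')}(t_i,t_j)\,y_j .$$
Let $F_u$ be the subtree rooted at $u$. By induction and Chebyshev's inequality, $\frac kn\sum_{i\in V_u:t_i=t}y_i$ converges in probability to $\pi(t)h_{F_u}(t)$. The average of $y_i$ in the root group thus converges to the density of $F$. □

### C. A Test for Larger Degrees

Algorithm 1 distinguishes the random-sign model from its balanced twin at slightly larger degrees. It is a noisy power iteration [17], [18] in which each step reads a fresh set of pairs.

**Algorithm 1: Balance Test Along a Trail**

**Input:** degree $d$, budget $\epsilon$, and a walk $g_0,\dots,g_r$ with no repeated edge in the complete graph on $[T]$
**Output:** "balanced" or "random"

1. Form disjoint groups $V_1,\dots,V_T$ of size $N=\lfloor n/T\rfloor$. Put $\nu=Nd/n$ and $b=\max(4/\epsilon,\sqrt\nu,1)$.
2. Set $y_i^0=1$ for $i\in V_{g_0}$.
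3. For $h=1,\dots,r$, each $i\in V_{g_h}$ posts $y_i^h=\mathrm{sign}\big(\sum_{j\in V_{g_{h-1}}}A_{ij}y_j^{h-1}+\mathrm{Lap}(b)\big)$.
4. Each $i\in V_{g_r}$ posts $\sum_{j\in V_{g_r},\,j<i}A_{ij}y_i^ry_j^r+\mathrm{Lap}(b)$.
5. Return "balanced" if these last reports sum to at least $\nu N/12000$, and "random" otherwise.

**Privacy Guarantee.** Each message is $\epsilon/2$-private, and a node reads each entry of its row in at most one message. The protocol is therefore $(\epsilon,0)$-private. If the walk repeats no vertex, each node sends at most two messages, so the protocol is also budgeted.

**Theorem 4.** *Fix $\epsilon>0$ and let $d\le\log^2n$. With a suitable walk, Algorithm 1 is correct with probability at least $0.9$ on both the random-sign model and its balanced twin:*

1. *in $O(\log n)$ rounds, if $d\ge C\sqrt{\log n}$;*
2. *as a budgeted protocol, if $d\ge C\log n$;*
3. *in $O(\log n/\log\log n)$ rounds, if $d\ge(\log n)^{1/2+\zeta}$.*

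*Proof.* Put $G=\nu/(50b)$. We first prove correctness when $G\ge1200$, $G^r\ge n$, and $r,T=O(\log n)$.

In the twin, let $\rho_h$ be the average of $s_iy_i^h$ over $V_{g_h}$. Given $s$ and the past, these summands are independent. By Le Cam's Poisson approximation, their mean is $\varphi(\rho_{h-1})+O(d^2/n)$, where
$$\varphi(u)=\mathbb E\,\mathrm{sign}(S+Z).$$
Here $Z\sim\mathrm{Lap}(b)$, and $S$ is a difference of independent Poisson variables with means $\nu(1\pm u)/2$.

The function $\varphi$ is odd, and $\varphi'(u)=\nu\Pr[|S+Z|<1]$. If $|u|\le b/\nu$, then $\mathbb E|S|\le2b$, and Jensen's inequality gives
$$\varphi'(u)\ge\frac\nu b\,\mathbb Ee^{-(|S|+1)/b}\ge e^{-3}\frac\nu b .$$
Hence $|\varphi(u)|\ge2\min(G|u|,1/50)$ for all $u\in[-1,1]$.

By the central limit theorem, $|\rho_0|\ge0.01/\sqrt N$ with probability at least $0.99-o(1)$. By Chebyshev's and Hoeffding's inequalities, except with probability $1/75+o(1)$, every step satisfies
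$$|\rho_h-\varphi(\rho_{h-1})|\le\min\big(6\cdot2^h/\sqrt N,\;n^{-1/3}\big).$$
Induction gives $|\rho_h|\ge\min(0.01\,G^h/\sqrt N,\,1/50)$, so $|\rho_r|\ge1/50$.

The pairs inside $V_{g_r}$ are still unused. The final sum has conditional mean $\frac d{2n}(N^2\rho_r^2-N)\ge\nu N/6000$ in the twin, and mean $0$ under random signs. Its conditional variance is $O(Nb^2)$ in both cases. Chebyshev's inequality proves correctness.

It remains to choose the walk. For odd $T$, an Euler tour has length $\binom T2$, so $T=O(\sqrt r)$ suffices. Taking $r=\lceil\log n\rceil$ proves the first claim. For the second, use the same $r$ and a simple path with $T=r+1$. For the third, $T=O(\sqrt{\log n})$ gives $G=(\log n)^{\Omega(1)}$, so $r=O(\log n/\log\log n)$ suffices. □

Theorems 2 and 4 give the thresholds stated in the introduction. They also show that, for $d=(\log n)^\beta$ with fixed $1/2<\beta<1$, the round complexity of this test is $\Theta(\log n/\log\log n)$.

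## V. Related Work

**Subgraph Counting under Local DP.** Imola et al. [6] introduced two-round triangle counting, which Li et al. [1] adapted to signed graphs. Eden et al. [7] proved an $\Omega(n^{3/2})$ error bound for interactive triangle counting by reduction from private summation. Chen and Peng [8] determined the optimal error for every fixed pattern under a degree bound, up to logarithmic factors. For connected patterns, these interactive lower bounds exceed the sensitivity by a factor of order $\sqrt n$. Theorem 2 gives a factor of order $n$, for a statistic of sensitivity one. Private tree counting is studied in [8], [16]; the new content of Theorem 3 is its first part.

**Private Block Models and Interaction.** Hehir et al. [19] analyze spectral clustering after randomized response. Seif et al. [20] study private detection of community changes in censored block models. Noisy power iteration appears in [17] and, under local edge privacy, in [18]. For independent records, local privacy is characterized by statistical queries [5], and the role of interaction is studied in [21]. Those results do not address entries shared by two parties.

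**Hidden Structure without Privacy.** Above the Kesten–Stigum threshold, two-community block models can be distinguished from Erdős–Rényi graphs by counting short cycles [22]. Theorem 3 shows that at constant degree no private protocol can use this evidence, however strong the communities are. Kapralov et al. [23] compare random bipartite and random non-bipartite graphs to prove streaming lower bounds for Max-Cut. The instances in the second part of Theorem 2 are signed analogues of theirs.

## VI. Conclusion

For constant-degree signed block models, interactive protocols with per-node edge privacy distinguish exactly what tree densities distinguish. Every such model has a perfectly balanced twin, so structural balance cannot be tested in this class. These models contain few short cycles, and our results do not limit the value of triangle counts on highly clustered networks. Two questions remain open here: closing the gap between the exponents $1/3$ and $1/2$ for general protocols, and extending the lower bound to privacy of honest executions only.
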